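\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\CC{{\mathbb{C}}}
\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\newcommand\Q{{\mathbb{Q}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\odd}{\operatorname{odd}}

\begin{document}

\title{Hole radii for Littlewood polynomials at roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be the Kac polynomial with $N$ independent uniform $\pm1$ coefficients. H. Nguyen and O. Nguyen showed that the distance from any point of the unit circle to the nearest root of $f$ is typically of order $1/N$. Yet the roots of many such polynomials, drawn together, leave holes of visibly different sizes at the roots of unity.

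We account for these holes by estimating the lower tail of the distance from a fixed root of unity to the nearest other root, for all large $N$. Away from its transition points, the tail is first a staircase of power laws, then a stretched exponential, and then zero. The transitions depend on the order of the root of unity and on the factorization of $N$. In particular, for a fixed root of unity $\zeta$ of order $d$, the distance from $\zeta$ to the non-real roots, other than $\zeta$, of all $\pm1$ polynomials of degree at most $n$ is
$$\exp\Big(-\Big(\frac{\phi(d)}2+o(1)\Big)\frac{(\log n)^3}{\log\log n}\Big).$$
\end{abstract}

\maketitle

\section{Introduction}

A Littlewood polynomial of length $N$ is a polynomial of degree $N-1$ with all coefficients in $\{-1,1\}$. When the roots of all Littlewood polynomials up to some length are plotted together, they fill a ring around the unit circle, with holes at the roots of unity; see \cite{BCD,MY} and \cite[Figures 1--3]{NN}. The holes at $\pm1$ are the widest, and the others tend to shrink as the order grows. Borwein and Pinner \cite[Theorem 1]{BP} explained why there are holes. If a polynomial with $N$ coefficients in $\{-1,0,1\}$ vanishes to order at most $k$ at a root of unity $\zeta$ of order $d$, then its other roots satisfy
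$$|z-\zeta|\ge \tfrac13\, N^{-1-(k+1)\lceil\phi(d)/2\rceil},$$
where $\phi$ is Euler's function. For Littlewood polynomials and $\zeta=1$, Boyd \cite{Boyd} proved that $k\le(1+o(1))(\log N)^2$. These results bound the holes from below. They do not give their size, nor the proportion of polynomials that have a root at a given depth.

The latter is a question about the Kac polynomial
$$f(z)=\sum_{i=0}^{N-1}\xi_iz^i,$$
where, throughout this paper, the $\xi_i$ are independent and uniform in $\{-1,1\}$. Following work of Michelen \cite{Mi} on real roots, H. Nguyen and O. Nguyen found the typical distance to the nearest root. Their result covers general coefficients and derivatives, and for $f$ it reads as follows.

\begin{theorem}[\cite{NN}]
For every $\ep>0$ and every $\zeta$ on the unit circle there are $c,C>0$ such that, for large $N$, the distance from $\zeta$ to the nearest root of $f$ lies in $[c/N,C/N]$ with probability at least $1-\ep$.
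\end{theorem}

So a single typical polynomial does not see the arithmetic of $\zeta$, and the holes in the pictures have to come from rare events. What is the probability of a root much closer to $\zeta$ than $1/N$, and at what distance does it become zero? We answer these questions at every fixed root of unity.

\vspace{3mm}
Fix a root of unity $\zeta$ of order $d$ and put $D=\phi(d)$. At $\pm1$, real and non-real roots behave differently. We therefore treat three cases at once, with the help of two parameters $h$ and $q$.
\begin{center}
\begin{tabular}{llcc}
point & roots counted & $h$ & $q$\\ \hline
$d\ge3$ & non-real roots other than $\zeta$ & $D/2$ & $1$\\
$\zeta=\pm1$ & non-real roots & $1/2$ & $2$\\
$\zeta=\pm1$ & real roots other than $\zeta$ & $1$ & $1$
\end{tabular}
\end{center}
Let $\Delta(f)$ be the distance from $\zeta$ to the nearest counted root of $f$, or $\infty$ if there is none. Let $R_N$ be the minimum of $\Delta$ over all Littlewood polynomials of length $N$, and put
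$$P_N(t)=\P\big(\Delta(f)\le N^{-1-ht}\big),\qquad t\ge0.$$

The answer involves two arithmetic functions of $N$. Let $\Phi_e$ be the $e$-th cyclotomic polynomial, $v_p$ the $p$-adic valuation, and $J=1+z+\dots+z^{N-1}$. Define
$$\mu=\max\{k\ge0:\ \Phi_d^k \text{ divides } J \text{ modulo } 2\},\qquad
\kappa=\min_{p\text{ odd prime}}\frac{\phi(p^{v_p(N)+1})}{\phi(p^{v_p(d)})\log p}.$$
For example, $\mu=2^{v_2(N)}-1$ if $\zeta=\pm1$, and $\mu=0$ if the odd part of $d$ does not divide $N$. Our first result gives the size of the holes.

\begin{theorem}\label{thm:hole}
Fix $\zeta$ and one of the three cases. As $N\to\infty$,
\begin{equation}\label{eq:hole1}
\log\frac1{NR_N}=(h+o(1))\min\{\mu+1,\ \kappa\log N\}\,\log N .
\end{equation}
For all Littlewood polynomials of degree at most $n$ together,
\begin{equation}\label{eq:hole2}
\min_{N\le n+1}R_N=\exp\Big(-(h+o(1))\frac{(\log n)^3}{\log\log n}\Big).
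\end{equation}
\end{theorem}

For non-real roots we always have $h=\phi(d)/2$. So \eqref{eq:hole2} orders the holes by $\phi(d)$: first $\pm1$, then the orders $3,4,6$, then $5,8,10,12$, and so on. The next theorem describes the tail at polynomial scales.

\begin{theorem}\label{thm:stair}
Fix $\zeta$, one of the three cases, and $t>0$ with $t\notin\frac12+\Z$. Let $k$ be the integer nearest to $t$. The following hold for large $N$.
\begin{enumerate}[(i)]
\item If $t<\mu+\frac12$, then $P_N(t)=N^{-\frac D2(k^2+(q+1)t)}(\log N)^{O(1)}$.
\item If $\mu+\frac12<t<\mu+1$, then $P_N(t)=\exp\big(-N^{2(t-\mu)-1+o(1)}\big)$.
\item If $t>\mu+1$, then $P_N(t)=0$.
\end{enumerate}
\end{theorem}

The tail thus drops by a power of $N$ whenever $t$ crosses a half-integer. Suppose, for instance, that $d\ge3$ and that we overlay $\lfloor N^a\rfloor$ independent samples. For $0<a\le D/2$, the nearest counted root is at distance $N^{-1-a/2+o(1)}$ in probability, whatever $d$ is. For $D/2\le a\le D$ it stays at distance $N^{-1-D/4+o(1)}$. In this sense, the hole at $\zeta$ becomes visible after about $N^{\phi(d)/2}$ samples.

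When $\mu$ is large the staircase continues below polynomial scales, and there is a second transition, governed by $\kappa$.

\begin{theorem}\label{thm:deep}
Fix $\zeta$, one of the three cases, and $\ep>0$. Let $N$ and $t$ tend to infinity with $t\le(1-\ep)\mu$, and put $\beta=t/(\kappa\log N)$.
\begin{enumerate}[(i)]
\item If $\beta\le\frac12-\ep$, then $P_N(t)=N^{-(1+o(1))Dt^2/2}$.
\item If $\frac12+\ep\le\beta\le1-\ep$, then $P_N(t)=\exp\big(-N^{2\beta-1+o(1)}\big)$.
\item If $\beta\ge1+\ep$, then $P_N(t)=0$ for large $N$.
\end{enumerate}
\end{theorem}

Both transitions come from one variational formula, which is our main result. A \emph{cyclotomic product} is a finite, possibly empty, product of cyclotomic polynomials, with repetitions allowed. Let $\Omega_e$ be the set of roots of $\Phi_e$, and write $P^{[j]}=P^{(j)}/j!$. For a nonzero $P\in\Z[z]$, let $k_e(P)$ be the multiplicity of $\Phi_e$ in $P$, and put
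$$|P|_e=\prod_{\omega\in\Omega_e}\big|P^{[k_e(P)]}(\omega)\big|^{1/\phi(e)}.$$
This is the mean size of the first nonzero Taylor coefficient of $P$ on $\Omega_e$. For $0\le j<N$ and for a cyclotomic product $F$ of degree less than $N$, define
$$\nu_j=\binom{N+j}{2j+1}^{1/2}\binom{2j}{j}^{-1/2},\qquad \lambda(F)=\sup_{e\ge1}\frac{|F|_e}{\nu_{k_e(F)}}.$$
One should think of $\nu_j$ as the standard deviation of the $j$-th Taylor coefficient of $f$ when the earlier ones vanish. Finally, let
$$\Lambda=\Lambda_N(t)=\min_F\ \max\Big\{\lambda(F),\ \frac{N^t|F|_d}{\nu_{k_d(F)}}\Big\},$$
where $F$ runs over the cyclotomic products that divide $J$ modulo $2$.

\begin{theorem}\label{thm:main}
Fix $\zeta$ and one of the three cases. There is a constant $C=C(d)$ such that the following hold for all large $N$ and all $t\ge0$.

\emph{[Upper bound]} We have $P_N(t)\le\exp\big((\log N)^C-\Lambda^2/C\big)$. If $\Lambda>C\sqrt N$, then $P_N(t)=0$.

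\emph{[Lower bound]} If $\Lambda\le\sqrt N/(\log N)^{C}$, then $P_N(t)\ge\exp\big(-(\log N)^C(1+\Lambda^2)\big)$.
\end{theorem}

Theorems \ref{thm:stair} and \ref{thm:deep} leave out the transition points, and the range $(1-\ep)\mu<t\le\mu+1$ when $\mu\to\infty$. Theorem \ref{thm:main} still applies there, but we do not evaluate $\Lambda$ in that last range.

The closest earlier counting result is that of Freiman and Litsyn \cite{FL}. For fixed $k$ and admissible $N$, they showed that $f$ has a $k$-fold root at $1$ with probability of order $N^{-k^2/2}$. See \cite{PSZ} for double roots and \cite{BGPW} for computations of the possible multiplicities. By the Borwein--Pinner inequality, \eqref{eq:hole2} requires multiplicities of order $(\log N)^2/\log\log N$, and we must also control the next Taylor coefficients. At points with a Diophantine argument, in contrast, the value of $f$ satisfies a local limit theorem at all polynomial scales; see \cite{CN,DH}.

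\section{Proof sketch and ingredients}\label{sec:sketch}

For the upper bound, we look at the first nonzero Taylor coefficient of $f$ at a root of unity. It is an algebraic integer, and it is divisible by the corresponding coefficient of any cyclotomic factor of $f$. A root close to $\zeta$ makes this coefficient small at $\zeta$. Hence either $f$ makes a large deviation, or it vanishes to high order at $\zeta$. High order vanishing at $\zeta$ creates the same alternative at other roots of unity, and so on. All the factors produced in this way must divide $J$ modulo $2$. The number $\Lambda$ is the smallest deviation compatible with these constraints. This part builds on the norm arguments of \cite{BP,Boyd}.

The lower bound says that there is no other obstruction. We prescribe $f$ modulo a cyclotomic product $E$. The residue of $f$ modulo $E$ need not obey a local limit theorem, precisely because vanishing at one root of unity constrains $f$ at others. So we pass to a larger modulus $Q$, which is the greatest common divisor of some polynomials with coefficients in $\{-1,0,1\}$. For $Q$, a local limit theorem does hold. Its proof uses an idea of Konyagin \cite{Ko} (see also \cite[Section 2]{BV}): a small sequence that satisfies a recurrence with small coefficients modulo $1$ satisfies it exactly. Proving existence through a local limit theorem is in the spirit of \cite{FL,KLP}.

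The key step is to lift a residue from $E$ to $Q$ at the cost of only a power of $\log N$ (Lemma \ref{lm:round}). We use Babai's nearest plane rounding \cite{Ba}, adding one cyclotomic factor at a time. The order of the factors matters. We follow the straight line between the exponent vectors of $E$ and $Q$, and use the concavity of $\log\nu_j$.

\vspace{3mm}
{\bf Notations.} We write $L=\log N$ and assume that $N$ is large. The letters $e,e'$ always denote orders of roots of unity, and $\odd(e)$ is the odd part of $e$. The constants $c,C$, and those implied by $O(\cdot)$, $\ll$ and $\asymp$, depend only on $d$ unless we say otherwise. We identify a polynomial $P=\sum P_iz^i$ with its coefficient sequence.

\vspace{3mm}
We use three standard facts. First, $|P|_e^{\phi(e)}$ is the absolute norm of a nonzero algebraic integer. So $|\cdot|_e$ is multiplicative, at least $1$, and monotone under divisibility in $\Z[z]$. We have $|\Phi_e|_e\le|z^e-1|_e=e$. Every cyclotomic product $F$ satisfies $|F|_e\le2^{\deg F}$, and $\lambda(F)\ge N^{-1/2}$. For $e\ne e'$, the formula for cyclotomic resultants \cite{Ap} gives
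\begin{equation}\label{eq:w}
w(e,e'):=\log|\Phi_{e'}|_e=
\begin{cases}\dfrac{\phi(\min(e,e'))}{\phi(e)}\log p&\text{if $e/e'$ or $e'/e$ is a power of a prime $p$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}

Second, let $T_j$ be the orthogonal polynomial of degree $j$ for the counting measure on $\{0,\dots,N-1\}$, with leading coefficient $1/j!$. Its zeros are simple and lie in $[0,N-1]$, and its $\ell^2$ norm is $\nu_j$ \cite[Section 2.8]{Sz}. We have $\nu_0=\sqrt N$ and $\nu_j^2/\nu_{j-1}^2=(N^2-j^2)/(16j^2-4)$. Hence $\log\nu_j$ is concave in $j$, we have $\nu_j\le N^{j+1/2}$ for all $j$, and
\begin{equation}\label{eq:nu}
\frac{\nu_j}{\nu_{j-1}}\ge\frac N{5j},\qquad \nu_j\ge\sqrt N\Big(\frac N{5j}\Big)^j\qquad(1\le j\le N/2).
\end{equation}

Third, modulo $2$ the polynomials $\Phi_s$ with $s$ odd are pairwise coprime, and $\Phi_e\equiv\Phi_s^{\phi(e/s)}$ for $s=\odd(e)$. So a cyclotomic product $F$ divides $J$ modulo $2$ if and only if
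\begin{equation}\label{eq:mod2}
\sum_{e:\ \odd(e)=s}\phi(e/s)\,k_e(F)\le 2^{v_2(N)}\mathbf 1_{s\mid N}-\mathbf 1_{s=1}\qquad\text{for all odd } s.
\end{equation}

The following lemma is Boyd's argument \cite{Boyd}, at a general root of unity.

\begin{lemma}\label{lm:boyd}
We have $1/d\le\kappa\le(1+o(1))L/\log L$. If $P\in\Z[z]$ divides $J$ modulo $2$, then $k_d(P)\le\mu$, and there is $e$ with $k_e(P)=0$ and $|P|_e\ge\exp(k_d(P)/\kappa)$. In particular, $k_d(f)\le\kappa L\le L^2$ for every choice of signs.
\end{lemma}

\begin{proof}
The lower bound on $\kappa$ is clear. By the prime number theorem, some odd prime $p\le(1+o(1))L$ does not divide $N$, which gives the upper bound. The bound $k_d(P)\le\mu$ holds by definition. For the existence of $e$ we may assume that $k_d(P)\ge1$, so that $\odd(d)\mid N$. Let $p$ attain the minimum in $\kappa$, and let $e=dp^{v_p(N)+1-v_p(d)}$. Then $\odd(e)\nmid N$, so $k_e(P)=0$. Also $w(e,d)=1/\kappa$, which gives the bound on $|P|_e$. For $P=f$, we have $|f|_e\le N$.
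\end{proof}

\section{Proof of Theorem \ref{thm:main}: upper bound}\label{sec:upper}

\subsection{The setup}
Let $m=\lceil L^3\rceil$ and $K=m^{10}$. The following modulus $Q$ is used in the rest of the paper.

\begin{lemma}\label{lm:Q}
There are nonzero polynomials $G_\ell$, of degree less than $K$ and with coefficients in $\{-1,0,1\}$, whose monic greatest common divisor $Q$ is a cyclotomic product. Moreover, $k_e(Q)\ge m$ for all $e\le m$, and
\begin{equation}\label{eq:Q}
|Q|_e\le K^{k_e(Q)+1}\quad\text{for all } e.
\end{equation}
In particular, $\lambda(Q)\le K/\sqrt N$.
\end{lemma}

\begin{proof}
Let $M=m^5$. To a polynomial $P$ of degree less than $M$ with coefficients in $\{0,1\}$, attach the sums $\sum_{i\equiv a\ (\mathrm{mod}\ e)}P_i\,i^j$ for $0\le a<e\le m$ and $0\le j<m$. There are at most $(M^m+1)^{m^3}<2^M$ possible lists, so two polynomials have the same list. Their difference, divided by a power of $z$, is a polynomial $G$ with $G(0)\ne0$. It vanishes to order at least $m$ at all roots of unity of order at most $m$. The same is then true of $G_\ell(z)=G(z^\ell)$ for $1\le\ell\le M$.

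If $\alpha$ is a common root of the $G_\ell$, then $\alpha,\dots,\alpha^M$ are nonzero roots of $G$. Two of them coincide, so $\alpha$ is a root of unity. For each $e$ there is $\ell$ with $k_e(G_\ell)=k_e(Q)$, and then $|Q|_e\le|G_\ell|_e\le K^{k_e(Q)+1}$. The last claim follows from \eqref{eq:nu}.
\end{proof}

Divisors of $Q$ are always taken to be monic and in $\Z[z]$. For a sequence $x=(x_i)_{i\in\Z}$, write $\langle P,x\rangle=\sum_iP_ix_i$ and $\|x\|^2=\sum_{i=0}^{N-1}|x_i|^2$. For $F\mid Q$, let $V_F$ be the space of real sequences with $\sum_jF_jx_{i+j}=0$ for all $i$. Its complexification $V_F^{\CC}$ consists of the sequences
\begin{equation}\label{eq:quasi}
x_i=\sum_{\omega}g_\omega(i)\,\omega^i,
\end{equation}
where $\omega$ runs over the roots of $F$ and $g_\omega$ is a polynomial of degree less than the multiplicity of $\omega$. For $x\in V_F^\CC$, the pairing $\langle P,x\rangle$ depends only on $P$ modulo $F$. For a real polynomial $P$ of any degree, define
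$$\|P\|_F=\min\{\|Y\|:\ Y\in\R[z],\ \deg Y<N,\ Y\equiv P \bmod F\}.$$
The minimizer $Y$ is orthogonal to the multiples of $F$ of degree less than $N$. So its coefficients are the restriction of an element of $V_F$ to $[0,N-1]$. It follows that $\|P\|_F$ is the norm of the functional $\langle P,\cdot\rangle$ on $V_F^\CC$.

In particular, $\|f\|_Q$ is the length of the projection of $(\xi_i)$ on a space of dimension less than $K$. Hoeffding's inequality and a $\frac12$-net of the unit sphere give
\begin{equation}\label{eq:tail}
\|f\|_Q\le\sqrt N,\qquad \P(\|f\|_Q\ge u)\le5^K\exp(-u^2/8)\quad(u\ge0).
\end{equation}

We compute these norms in the coordinates
$$\gamma_j(P,\omega)=\nu_j^{-1}\sum_iP_i\,\omega^iT_j(i).$$
Suppose that $P$ vanishes to order at least $k$ at $\omega$. Since $T_k(i)-\binom ik$ has degree less than $k$,
\begin{equation}\label{eq:lead}
\gamma_j(P,\omega)=0\ \text{ for } j<k,\qquad \gamma_k(P,\omega)=\omega^kP^{[k]}(\omega)/\nu_k .
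\end{equation}

\begin{lemma}\label{lm:orth}
Let $F\mid Q$.
\begin{enumerate}[(a)]
\item Let $I$ be an interval of $M\ge\sqrt N$ integers and let $x\in V_F^\CC$. If $i$ lies in $I$ or is adjacent to $I$, then $|x_i|\le K^2M^{-1/2}(\sum_{j\in I}|x_j|^2)^{1/2}$.
\item Uniformly in $F$ and in $P\in\R[z]$,
$$\|P\|_F^2=(1+o(1))\sum_e\sum_{\omega\in\Omega_e}\sum_{j<k_e(F)}|\gamma_j(P,\omega)|^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x$ as in \eqref{eq:quasi}, and let $\|\cdot\|_I$ be the $\ell^2$ norm on $I$. Let $B_\omega$ be the maximum of $|g_\omega|$ on the real interval spanned by $I$ and its two neighbours. Markov's inequality for polynomials gives $|g_\omega'|\le2K^2B_\omega/M$ there. So $|g_\omega|\ge B_\omega/2$ at $\gg M/K^2$ points of $I$, and
$$B_\omega\ll KM^{-1/2}\|g_\omega\|_I.$$
A root of $Q$ has order $e\le2\phi(e)^2\le2K^2$, so distinct roots are at least $K^{-4}$ apart. For $\omega\ne\omega'$, summation by parts gives
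$$\Big|\sum_{i\in I}g_\omega(i)\overline{g_{\omega'}(i)}\,(\omega/\omega')^i\Big|\ll K^6B_\omega B_{\omega'}\ll K^8M^{-1}\|g_\omega\|_I\|g_{\omega'}\|_I .$$
Hence $\|x\|_I^2=(1+O(K^9/M))\sum_\omega\|g_\omega\|_I^2$. Part (a) follows from $|x_i|\le\sum_\omega B_\omega$. Taking $I=[0,N-1]$, we see that the Gram matrix of the basis $\omega^iT_j(i)/\nu_j$ of $V_F^\CC$ has all eigenvalues $1+o(1)$. This gives (b).
\end{proof}

\subsection{The polynomial near $\zeta$}
Given $k$, a real polynomial $P$ divisible by $\Phi_d^k$, and $\omega\in\Omega_d$, we zoom in at $\omega$ by setting
\begin{equation}\label{eq:Psi}
\Psi_\omega(v)=\frac{N^kP(\omega\exp(v/N))}{\nu_k\,v^k}=\sum_{l\ge0}a_l(\omega)v^l,\qquad
a_l(\omega)=\frac1{\nu_kN^l}\sum_iP_i\,\omega^i\frac{i^{k+l}}{(k+l)!}.
\end{equation}
Note that $|a_0(\omega)|=|P^{[k]}(\omega)|/\nu_k$. Note also that, in all three cases, the set $\{\zeta,\bar\zeta\}$ has $D/(qh)$ elements.

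\begin{lemma}\label{lm:local}
Suppose that $\Phi_d^k\mid f$, and take $P=f$ in \eqref{eq:Psi}.
\begin{enumerate}[(a)]
\item We have $|\Psi_\omega(v)|\ll1+\|f\|_Q$ for $|v|\le10$ and $\omega\in\Omega_d$.
\item If $k=k_d(f)$ and $\Delta(f)\le N^{-1-ht}$ with $t\ge0$, then
\begin{equation}\label{eq:small}
|a_l(\zeta)|\ll(1+\|f\|_Q)N^{-ht(q-l)}\quad(0\le l<q),\qquad \frac{N^t|f|_d}{\nu_k}\ll1+\|f\|_Q .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract from $x^{k+l}/(k+l)!$ its Lagrange interpolant at the $k$ zeros of $T_k$. This does not change $a_l(\omega)$, because $f$ vanishes to order $k$ at $\omega$. By the formula for the interpolation error, the difference is at most $|T_k(x)|N^l/l!$ in absolute value on $[0,N]$. So $|a_l(\omega)|\le\|f\|_Q/l!$ if $k+l<m$, and $|a_l(\omega)|\le\sqrt N/l!$ for all $l$. As $k\le L^2$, the terms with $k+l\ge m$ contribute $o(1)$ to $\Psi_\omega(v)$. This proves (a).

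In (b), the function $\Psi_\zeta$ has $q$ distinct zeros $v_i$ with $|v_i|\le2N^{-ht}$; for $q=2$ they form a conjugate pair. By (a) and the maximum principle, $\Psi_\zeta(v)/\prod_i(v-v_i)\ll1+\|f\|_Q$ for $|v|\le10$. Multiplying out gives the first bound in \eqref{eq:small}. For the second, write $|f|_d=\nu_k\prod_{\omega\in\Omega_d}|a_0(\omega)|^{1/D}$. Then use the first bound at $\zeta$ and $\bar\zeta$, and (a) at the other conjugates.
\end{proof}

\subsection{Conclusion}
Suppose that $\Delta(f)\le N^{-1-ht}$, and let $F=\gcd(f,Q)$. Since $f\equiv J\bmod2$, the polynomial $F$ divides $J$ modulo $2$.

If $k_e(F)=k_e(Q)$, then $|F|_e/\nu_{k_e(F)}\le\lambda(Q)\le1$. Otherwise $k_e(F)=k_e(f)<k_e(Q)$, and \eqref{eq:lead} gives $|F|_e\le|f|_e\le\nu_{k_e(F)}\|f\|_Q$. So $\lambda(F)\le1+\|f\|_Q$. By Lemma \ref{lm:boyd} we have $k_d(F)=k_d(f)$, and so \eqref{eq:small} yields
$$\Lambda\ll1+\|f\|_Q .$$
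Both assertions of the upper bound now follow from \eqref{eq:tail}.

\section{Proof of Theorem \ref{thm:main}: lower bound}\label{sec:lower}

\subsection{The setup}
The proof has three steps, which we state as lemmas. The first gives residue classes that force a root near $\zeta$.

\begin{lemma}[Planting a root]\label{lm:plant}
There are constants $C_0\ge1$ and $c_0>0$ with the following property. Let $F$ be a cyclotomic product that divides $J$ modulo $2$. Suppose that $k=k_d(F)\le L^2$ and that $E=F\Phi_d^{q+1}$ divides $Q$. Let $B>0$ and $0<\rho\le1$ satisfy
\begin{equation}\label{eq:room}
B\nu_k\rho^{1/h}\ge C_0|F|_d .
\end{equation}
Then there is a nonempty set of
$$\gg\prod_{l=0}^q\Big(\frac{B\nu_kN^l\rho^{(q-l)/(qh)}}{|F|_d}\Big)^D$$
polynomials $U\in\Z[z]$, distinct modulo $E$, such that
\begin{enumerate}[(a)]
\item $U\equiv J\bmod2$ and $\|U\|_E\ll(k+1)^2B$;
\item if $f\equiv U\bmod E$ and $(1+\|f\|_Q)\rho\le c_0B$, then $\Delta(f)\le2\rho/N$.
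\end{enumerate}
\end{lemma}

For $E$ as in this lemma, the bound $|\Phi_d|_e\le2^D$ and \eqref{eq:nu} show that
\begin{equation}\label{eq:EF}
\lambda(E)\ll\lambda(F).
\end{equation}
The second step allows us to lift such a class to a class modulo $Q$.

\begin{lemma}[Rounding]\label{lm:round}
Let $F\mid Q$. For every $P\in F\R[z]$ there is $G\in F\Z[z]$ with $\|P-G\|_Q\le L^C\lambda(F)$.
\end{lemma}

The third step counts the Littlewood polynomials in a class. For $F\mid Q$, let $\Pi(F)$ be $(2/\pi)^{(\deg F)/2}$ times the covolume of the lattice $\Z[z]/(F)$ in the Euclidean space $(\R[z]/(F),\|\cdot\|_F)$.

\begin{lemma}[Local limit theorem]\label{lm:llt}
Let $F\mid Q$ be nonconstant. Then
\begin{equation}\label{eq:Pi}
\log\Pi(F)=-\frac L2\sum_e\phi(e)k_e(F)^2+O\big((\deg F)^2\log(1+\deg F)\big).
\end{equation}
Suppose also that $\lambda(F)\le N^{-\eta}$ for a fixed $\eta>0$, and that $N$ is large in terms of $\eta$. Then every residue class modulo $F$ contains $f$ with probability at most $2\Pi(F)$. If $U\in\Z[z]$ satisfies $U\equiv J\bmod2$ and $\|U\|_F\le\sqrt N/(2K^2)$, then
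$$\P(f\equiv U\bmod F)\ge\tfrac12\Pi(F)\exp(-\|U\|_F^2).$$
\end{lemma}

\begin{proof}[Proof of the lower bound, assuming the lemmas]
Let $F$ attain the minimum in $\Lambda$, and let $k=k_d(F)$. By Lemma \ref{lm:boyd}, $\exp(k/\kappa)\le\sqrt N\lambda(F)\le N$. So $k\le L^2$. Replace $F$ by $\gcd(F,Q)$. This does not change $k$ and does not increase any $|F|_e$. Moreover $\lambda(\gcd(F,Q))\le\max\{\lambda(F),\lambda(Q)\}$. So now
$$E:=F\Phi_d^{q+1}\mid Q,\qquad\lambda(F)\le1+\Lambda,\qquad N^t|F|_d\le\Lambda\nu_k.$$

Let $A\ge1$ be a constant to be chosen. Put $\rho=N^{-ht}L^{-A}$ and $B=C_0(1+\Lambda)L^{A/h}$, so that \eqref{eq:room} holds. Take $U$ from Lemma \ref{lm:plant}, and let $Y$ be the minimizer in the definition of $\|U\|_E$. Apply Lemma \ref{lm:round} to $P=(U-Y)/2\in E\R[z]$, and set
$$U'=U-2G=Y+2(P-G).$$
Then $U'\equiv J\bmod2$ and $U'\equiv U\bmod E$. By \eqref{eq:EF}, we have $\|U'\|_Q\le L^{C_1}B$, where $C_1\ge0$ does not depend on $A$. Take $A=C_1+1$.

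If $f\equiv U'\bmod Q$, then $(1+\|f\|_Q)\rho\le2B/L\le c_0B$, and so $\Delta(f)\le N^{-1-ht}$. If the constant $C$ in the theorem is large enough, then $\|U'\|_Q\le\sqrt N/(2K^2)$. Since $\lambda(Q)\le N^{-1/3}$, Lemma \ref{lm:llt} gives
\[
P_N(t)\ge\tfrac12\Pi(Q)\exp(-L^{2C_1}B^2)\ge\exp\big(-L^C(1+\Lambda^2)\big).\qedhere
\]
\end{proof}

\subsection{Ideals in boxes}
Let $H_e$ be the real space of vectors $(y_\omega)_{\omega\in\Omega_e}$ with $y_{\bar\omega}=\overline{y_\omega}$. A polynomial $\alpha\in\Z[z]$ that is not divisible by $\Phi_e$ generates the ideal lattice
$$\mathfrak a=\{(\alpha(\omega)A(\omega))_{\omega}:\ A\in\Z[z]\}\subset H_e,$$
of norm $\mathrm N\mathfrak a=\prod_\omega|\alpha(\omega)|$. The \emph{box} with centre $y\in H_e$ and radii $X_\omega=X_{\bar\omega}>0$ is the set $\{x\in H_e:|x_\omega-y_\omega|\le X_\omega\text{ for all }\omega\}$. The next lemma is standard. It says that only the volume of a box matters, and not its shape.

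\begin{lemma}\label{lm:box}
Let $W=\prod_\omega X_\omega/\mathrm N\mathfrak a$.
\begin{enumerate}[(a)]
\item If $W\ge1$, then every box with radii $e^2X_\omega$ meets $\mathfrak a$.
\item Let $e=d$. Every box with radii $X_\omega$ contains $O(1+W)$ points of $\mathfrak a$. It contains $\gg W$ points if $W$ exceeds a suitable constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The discriminant of $\Phi_e$ is at most $e^{\phi(e)}$ in absolute value. If $W\ge1$, Minkowski's theorem therefore gives a nonzero $x\in\mathfrak a$ with $|x_\omega|\le\sqrt e\,X_\omega$. The vectors $(\omega^jx_\omega)_\omega$ with $0\le j<\phi(e)$ lie in $\mathfrak a$ and form a basis of $H_e$. Rounding coordinates in this basis proves (a).

A box with radii $W^{-1/D}X_\omega/3$ contains at most one point of $\mathfrak a$, since a nonzero point has norm at least $\mathrm N\mathfrak a$. The given box is covered by $O(1+W)$ such boxes. On the other hand, by (a), the boxes with radii $d^2W^{-1/D}X_\omega$ centred at the points of $\mathfrak a$ cover $H_d$. For large $W$, those that meet the concentric box of half the given radii have their centres in the given box. Comparing volumes completes the proof of (b).
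\end{proof}

\subsection{Planting a root}
\begin{proof}[Proof of Lemma \ref{lm:plant}]
Write $J\equiv FA\bmod2$ with $A\in\Z[z]$. We take
$$U=F\Big(A+2\sum_{l=0}^qA_l\Phi_d^l\Big),\qquad A_l\in\Z[z],\quad\deg A_l<D.$$
These polynomials are congruent to $J$ modulo $2$ and are distinct modulo $E$. Define $a_l(\omega)$ by \eqref{eq:Psi} with $P=U$, and write $v^q+\rho^q=\sum_l\theta_lv^l$. We choose $A_0,\dots,A_q$ in turn so that
\begin{equation}\label{eq:target}
|a_l(\omega)-B\theta_l|\le\frac{B\rho^{q-l}}{100}\ \text{ for }\omega\in\{\zeta,\bar\zeta\},\qquad|a_l(\omega)|\le B\ \text{ for the other }\omega\in\Omega_d .
\end{equation}
The choice of $A_l$ does not affect $a_0,\dots,a_{l-1}$. As $A_l$ varies, the vector $(\nu_kN^la_l(\omega))_\omega$ runs over a translate of the ideal lattice generated by $2(F\Phi_d^l)^{[k+l]}$, whose norm is $\asymp|F|_d^D$. Condition \eqref{eq:target} describes a box for which $W$ is comparable to the $l$-th factor of the product in the lemma. By \eqref{eq:room}, each factor is at least $C_0^D$. So Lemma \ref{lm:box}(b) gives the required number of choices.

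By \eqref{eq:lead} and Lemma \ref{lm:orth}(b), only the coordinates $\gamma_{k+l}(U,\omega)$ with $\omega\in\Omega_d$ and $0\le l\le q$ contribute to $\|U\|_E$. The derivatives of $T_j$ have all their zeros in $[0,N]$, so $|T_j^{(j')}(0)|\le N^{j-j'}$ for $j'\le j$. Expanding $T_{k+l}$ at $0$ and using \eqref{eq:nu}, we get
$$|\gamma_{k+l}(U,\omega)|\le\frac{\nu_kN^l}{\nu_{k+l}}\sum_{l'\le l}|a_{l'}(\omega)|\ll(k+1)^2B.$$
This proves (a).

If $f\equiv U\bmod E$, then $f$ and $U$ have the same $a_0(\zeta),\dots,a_q(\zeta)$. By \eqref{eq:target} and Lemma \ref{lm:local}(a), the function $\Psi_\zeta$ of $f$ satisfies
$$|\Psi_\zeta(v)-B(v^q+\rho^q)|\le\tfrac7{100}B\rho^q+C(1+\|f\|_Q)\rho^{q+1}<\tfrac12B\rho^q\qquad(|v|\le2\rho),$$
provided that $c_0$ is small. Let $v_0=-\rho$ if $q=1$, and $v_0=\rho\sqrt{-1}$ if $q=2$. On the circle $|v-v_0|=\rho/2$ we have $|v^q+\rho^q|\ge\rho^q/2$. By Rouch\'e's theorem, $\Psi_\zeta$ has exactly one zero $v$ inside this circle. It is nonzero, and it is non-real if $q=2$. If $q=1$ and $\zeta=\pm1$, it is real by uniqueness. Hence $\zeta\exp(v/N)$ is a counted root of $f$ within distance $2\rho/N$ of $\zeta$.
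\end{proof}

\subsection{Rounding}
\begin{proof}[Proof of Lemma \ref{lm:round}]
We first construct a chain $F=E_0,E_1,\dots,E_r=Q$ in which each step has the form $E_{i+1}=E_i\Phi_e$, with
\begin{equation}\label{eq:chain}
|E_i|_e\le K^2\lambda(F)\,\nu_j,\qquad j=k_e(E_i).
\end{equation}
For $0\le\theta\le1$, put $x_e(\theta)=(1-\theta)k_e(F)+\theta k_e(Q)$. Let $\theta$ increase from $0$ to $1$. Each time some $x_e(\theta)$ reaches a new integer, multiply by $\Phi_e$, breaking ties arbitrarily.

Consider a step, at time $\theta$, that raises the exponent of $\Phi_e$ from $j$ to $j+1$. Write $a=k_e(F)$ and $b=k_e(Q)$. Then
$$(1-\theta)a+\theta b=j+1,\qquad\theta b\ge\theta(b-a)\ge1.$$
Also $k_{e'}(E_i)\le x_{e'}(\theta)$ for all $e'$. As $|\cdot|_e$ is multiplicative and at least $1$, this gives $|E_i|_e\le|F|_e^{1-\theta}|Q|_e^{\theta}$.

Let $\sigma$ be the piecewise linear function on $[0,K]$ that interpolates $\log(\nu_j/\sqrt N)$. It is concave and vanishes at $0$, and its slope is at least $\log K$ by \eqref{eq:nu}. Therefore
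$$(1-\theta)\sigma(a)\le\sigma((1-\theta)a)=\sigma\big(j-(\theta b-1)\big)\le\sigma(j)-(\theta b-1)\log K.$$
Put $H=\sqrt N\lambda(F)\ge1$. By \eqref{eq:Q},
$$\log|E_i|_e\le(1-\theta)(\log H+\sigma(a))+\theta(b+1)\log K\le\log H+\sigma(j)+2\log K,$$
which is \eqref{eq:chain}.

We now round along the chain, starting from $S_0=P$. Suppose that $S_i\in E_i\R[z]$, and let $e,j$ be as in \eqref{eq:chain}. Apply Lemma \ref{lm:box}(a) to the ideal generated by $E_i^{[j]}$, with all $X_\omega=|E_i|_e$. It gives $A_i\in\Z[z]$ such that $|(S_i-E_iA_i)^{[j]}(\omega)|\le e^2|E_i|_e$ for all $\omega\in\Omega_e$. Since $e\le2K^2$, Lemma \ref{lm:orth}(b), \eqref{eq:lead} and \eqref{eq:chain} show that
$$\|S_i-E_iA_i\|_{E_{i+1}}\le L^C\lambda(F).$$
Let $Y_i$ be the minimizer for this norm, and put $S_{i+1}=S_i-E_iA_i-Y_i\in E_{i+1}\R[z]$. At the end, $G=\sum_iE_iA_i$ satisfies $P-G\equiv\sum_iY_i\bmod Q$. There are fewer than $K$ steps, and the lemma follows.
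\end{proof}

\subsection{The local limit theorem}
\begin{proof}[Proof of Lemma \ref{lm:llt}]
\emph{The covolume.} Suppose that $E\Phi_e\mid F$, and let $j=k_e(E)$. The norm $\|\cdot\|_E$ is the quotient norm of $\|\cdot\|_{E\Phi_e}$. So passing from $E$ to $E\Phi_e$ multiplies the covolume by that of $E\Z[z]/(E\Phi_e)$. By Lemma \ref{lm:orth}(b) and \eqref{eq:lead}, this factor is
$$\big((1+o(1))\,|\Phi_e|_e^{1/2}\,|E|_e/\nu_j\big)^{\phi(e)}.$$
Here $|\Phi_e|_e$ and $|E|_e$ lie in $[1,2^{\deg F}]$, and $\log\nu_j=(j+\frac12)L+O(j\log(1+j))$. Multiplying over the factors of $F$ gives \eqref{eq:Pi}. In particular, with $R=KL$,
\begin{equation}\label{eq:R}
\exp(-R^2)=o(\Pi(F)).
\end{equation}

\emph{The minor arcs.} Let $\Gamma$ be the lattice of integer sequences in $V_F$. Since $F$ is monic and $F(0)=\pm1$, it is the dual lattice of $\Z[z]/(F)$. Let $\mathcal B=\{x\in V_F:\|x\|\le R\}$. For $x\in V_F$, let $u_i\in(-\frac12,\frac12]$ be congruent to $x_i$ modulo $1$. We claim that
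\begin{equation}\label{eq:minor}
\|u\|\le R\quad\Longrightarrow\quad x\in\Gamma+\mathcal B .
\end{equation}

At most $R^2K^2$ indices in $[0,N-1]$ have $|u_i|\ge1/K$. So there is an interval $I\subset[0,N-1]$ of at least $2\sqrt N$ integers on which $|u_i|<1/K$. Recall the polynomials $G_\ell$ of Lemma \ref{lm:Q}, which are multiples of $F$. If $[i,i+K]\subset I$, then $\langle z^iG_\ell,u\rangle$ is an integer of absolute value less than $1$, and so it vanishes. We can write $Q=\sum_\ell A_\ell G_\ell$ with $A_\ell\in\Q[z]$ of degree less than $K$, by reducing all $A_\ell$ with $\ell\ne1$ modulo $G_1$. Hence $\langle z^iQ,u\rangle=0$ whenever $[i,i+2K]\subset I$.

It follows that $u$ agrees with some $x'\in V_Q$ on at least $\sqrt N$ consecutive integers of $[0,N-1]$. The sequence $x-x'\in V_Q$ is integral there, and hence everywhere. Enlarge this interval to a maximal subinterval of $[0,N-1]$ on which $x'=u$. At an adjacent index, Lemma \ref{lm:orth}(a) gives $|x'_i|\le K^2RN^{-1/4}<\frac12$. This forces $x_i'=u_i$. So $x'=u$ on all of $[0,N-1]$, and $\|x'\|\le R$.

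It remains to see that $x'\in V_F$. For $G\in F\Z[z]$ we have $\langle G,x'\rangle=\langle G,x'-x\rangle\in\Z$. By Lemma \ref{lm:round}, the linear functional $\langle\cdot,x'\rangle$ on $F\R[z]$ takes all its values within $RL^CN^{-\eta}<\frac14$ of the integers. It is therefore zero. This proves \eqref{eq:minor}.

\emph{Fourier inversion.} Let $U\equiv J\bmod2$; every class that can contain $f$ has such a representative. Then $(f-U)/2\in\Z[z]$. For any law of the signs,
\begin{equation}\label{eq:fourier}
\P(f\equiv U\bmod F)=\frac1{\operatorname{covol}\Gamma}\int_{V_F/\Gamma}\E\exp\big(\pi\sqrt{-1}\,\langle f-U,x\rangle\big)\,dx .
\end{equation}
For $x\in\mathcal B$, Lemma \ref{lm:orth}(a) gives $\max_{0\le i<N}|x_i|=o(1)$ and $\sum_{0\le i<N}|x_i|^3=o(1)$. In particular, $\mathcal B$ embeds in $V_F/\Gamma$. Since $R^2/\deg F\to\infty$,
\begin{equation}\label{eq:gauss}
\frac1{\operatorname{covol}\Gamma}\int_{\mathcal B}\exp(-\pi^2\|x\|^2/2)\,dx=(1+o(1))\Pi(F).
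\end{equation}
Suppose that the signs are independent, with means $y_i\in[-\frac12,\frac12]$. The squared modulus of the integrand in \eqref{eq:fourier} is then
$$\prod_{i=0}^{N-1}\big(1-(1-y_i^2)\sin^2\pi x_i\big)\le\exp(-3\|u\|^2).$$
By \eqref{eq:minor} and \eqref{eq:R}, the complement of $\mathcal B$ contributes $o(\Pi(F))$. For uniform signs, the integrand has modulus at most $\exp(-\pi^2\|x\|^2/2)$ on $\mathcal B$. This proves the upper bound.

For the lower bound, let $y\in V_F$ be the minimizer for $\|U\|_F$. Lemma \ref{lm:orth}(a) gives $|y_i|\le\frac12$ for $0\le i<N$. Let $\P_y$ be the law of independent signs with means $y_i$. Since $\langle U,x\rangle=\sum_{0\le i<N}y_ix_i$ on $V_F$, the integrand for $\P_y$ on $\mathcal B$ equals
$$\prod_{i=0}^{N-1}\E_y\exp\big(\pi\sqrt{-1}\,(\xi_i-y_i)x_i\big)=\exp\Big(-\frac{\pi^2}2\sum_{i=0}^{N-1}(1-y_i^2)x_i^2+o(1)\Big).$$
Its real part is at least $(1-o(1))\exp(-\pi^2\|x\|^2/2)$. So \eqref{eq:gauss} gives $\P_y(f\equiv U\bmod F)\ge\frac12\Pi(F)$. On this event, the density of $\P_y$ with respect to the uniform law is
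$$\prod_{i=0}^{N-1}(1+y_i\xi_i)\le\exp\langle f,y\rangle=\exp\langle U,y\rangle=\exp(\|U\|_F^2).$$
This completes the proof of the lemma, and of Theorem \ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:stair}: polynomial scales}\label{sec:stair}

We start with two observations that hold for all $t\ge0$. Every $F$ in the definition of $\Lambda$ has $k_d(F)\le\mu$ and $|F|_d\ge1$. So
\begin{equation}\label{eq:Lmu}
\Lambda\ge N^{t-\mu-1/2}.
\end{equation}
Next, let $\mathcal G$ be the event $\|f\|_Q\le KL$. By \eqref{eq:tail} and \eqref{eq:small},
\begin{equation}\label{eq:good}
\P(\mathcal G^c)\le\exp(-L^{10}),\qquad k_d(f)\ge t-\tfrac12-o(1)\ \text{ on }\ \mathcal G\cap\{\Delta(f)\le N^{-1-ht}\}.
\end{equation}

In the rest of this section $t$ is fixed, and constants may depend on it. For bounded $j$ we have $\lambda(\Phi_d^j)\ll N^{-1/2}$, $\nu_j\asymp N^{j+1/2}$ and $\Pi(\Phi_d^j)\asymp N^{-Dj^2/2}$.

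\subsection{Parts (ii) and (iii)}
Here $\mu$ is bounded. The choice $F=\Phi_d^\mu$ shows that \eqref{eq:Lmu} is sharp up to a constant factor. Both parts now follow from Theorem \ref{thm:main}.

\subsection{Part (i): lower bound}
We have $k\le\mu$ and $t<k+\frac12$. Apply Lemma \ref{lm:plant} with $F=\Phi_d^k$, $B=1$ and $\rho=N^{-ht}/2$. It gives
$$\gg N^{\frac D2((k+q+1)^2-k^2-(q+1)t)}$$
classes modulo $\Phi_d^{k+q+1}$, each of bounded norm. By Lemma \ref{lm:llt}, each contains $f$ with probability $\gg N^{-D(k+q+1)^2/2}$. On $\mathcal G$ we have $(1+\|f\|_Q)\rho=o(1)$, so membership in one of these classes implies $\Delta(f)\le N^{-1-ht}$. Subtracting $\P(\mathcal G^c)$, we obtain $P_N(t)\gg N^{-\frac D2(k^2+(q+1)t)}$.

\subsection{Part (i): upper bound}
By \eqref{eq:good}, we may work on $\mathcal G$ and assume that $j=k_d(f)$ is at least $k$. By Lemma \ref{lm:llt}, $\P(\Phi_d^{j_0}\mid f)\ll N^{-Dj_0^2/2}$, which is negligible for a large constant $j_0$. So fix $j$ with $k\le j<j_0$, and use \eqref{eq:Psi} with $j$ in place of $k$.

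The class of $f$ modulo $\Phi_d^{j+q}$ is determined by the algebraic integers $\sum_i\xi_i\zeta^ii^{j+l}$ with $0\le l<q$. Their conjugates are the numbers $(j+l)!\,\nu_jN^la_l(\omega)$. By Lemma \ref{lm:local}, the $l$-th of these integers lies in a box whose radii have product
$$L^{O(1)}N^{D(j+l+1/2-t(q-l)/q)}.$$
The exponent of $N$ is positive, since $j+\frac12>t$. By Lemma \ref{lm:box}(b), the number of possible classes is at most $L^{O(1)}N^{\frac D2((j+q)^2-j^2-(q+1)t)}$. By Lemma \ref{lm:llt}, each has probability $\ll N^{-D(j+q)^2/2}$. Summing over $j$ completes the proof.

\section{Proof of Theorems \ref{thm:deep} and \ref{thm:hole}: smaller scales}\label{sec:deep}

\subsection{The forced factors}
When $k$ exceeds a multiple of $L$, the number $\lambda(\Phi_d^k)$ is too large to be useful. We reduce it by adding factors at the orders $e$ where $kw(e,d)$ is large.

\begin{lemma}\label{lm:forced}
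Let $1\le k\le2L^2/\log L$ be an integer and let $\frac14\le\tau\le1$. There is a cyclotomic product $F$ with $k_d(F)=k$ and $F\Phi_d^3\mid Q$ such that
$$\deg F\ll k,\qquad\sum_{e\ne d}e\,k_e(F)^2\ll\frac{k^2}L,\qquad\lambda(F)\le N^{\tau-1/2+o(1)}.$$
If also $k\le\tau\kappa L$ and $k\le(1-\ep)\mu$ for a fixed $\ep>0$, then $F$ divides $J$ modulo $2$ for large $N$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\{e\ne d:\ kw(e,d)>\tau L\}$, and set
$$F=\Phi_d^k\prod_{e\in\mathcal E}\Phi_e^{k_e},\qquad k_e=\Big\lceil\frac{2kw(e,d)}L\Big\rceil\le\frac{6kw(e,d)}L\ll\frac kL .$$
By \eqref{eq:w}, an element of $\mathcal E$ either divides $d$ or has the form $dp^b$. In the second case $w(e,d)\le\log p/\phi(p^b)$, so $\phi(p^b)/\log p\ll L/\log L$ and $p^b\ll L$. Thus every $e\in\mathcal E$ satisfies $e\ll L$ and $e\ll\phi(e)$. In particular, $F\Phi_d^3\mid Q$. By Chebyshev's estimate,
$$\sum_{e\in\mathcal E}\phi(e)k_e\ll\frac kL\sum_{p^b\ll L}\log p\ll k.$$
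This gives the first two bounds.

To estimate $\lambda(F)$, we claim that
\begin{equation}\label{eq:cross}
\sum_{e'\ne d,e}w(e,e')\,w(e',d)\ll1\qquad\text{for all } e\ne d.
\end{equation}
Indeed, \eqref{eq:w} gives $w(e,e')\le1+\log e'$. So the divisors of $d$ contribute $O(1)$, and so do the numbers $e'=dp^b$ for each single prime $p$. If $e'=dp^b$ contributes, then the rational number $e/d\ne1$ involves at most two primes, and $p$ is one of them. This proves \eqref{eq:cross}.

Put $k_e=0$ for $e\notin\mathcal E\cup\{d\}$. For all $e\ne d$ we obtain
$$\log|F|_e\le kw(e,d)+k_e\log e+O(k/L),$$
and $k/L=o(L)$. If $e\notin\mathcal E$, this gives $|F|_e/\nu_0\le N^{\tau-1/2+o(1)}$. If $e\in\mathcal E$, then $kw(e,d)\le k_eL/2$, and \eqref{eq:nu} gives $|F|_e/\nu_{k_e}\le N^{-1/2+o(1)}$. Finally, $|F|_d\le2^{\deg F}\le C^k\le\nu_k/\sqrt N$. This proves the bound on $\lambda(F)$.

For the last assertion we check \eqref{eq:mod2}. If $\mathcal E$ is empty, the assertion follows from $k\le\mu$. Otherwise $k\gg L$. Since $\mu\ge1$, we have $\odd(d)\mid N$. If $w(e,d)>0$ and $\odd(e)\nmid N$, then $e=dp^b$ with $p$ odd and $v_p(e)>v_p(N)$. In that case $w(e,d)\le1/\kappa$, and so $e\notin\mathcal E$. Hence only divisors $s$ of $N$ need to be checked in \eqref{eq:mod2}.

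For each $s$ there are $O(\log L)$ elements $e\in\mathcal E$ with $\odd(e)=s$, and each has $\phi(e)k_e\ll k\log L/L$. So $\mathcal E$ contributes $o(k)$ to the left side of \eqref{eq:mod2}. For $s\ne\odd(d)$, the right side is at least $\mu-1\ge k-1$. For $s=\odd(d)$, it is at least $\phi(d/s)\mu\ge\phi(d/s)k+\ep k$. Thus \eqref{eq:mod2} holds.
\end{proof}

\subsection{The value of $\Lambda$}
Let $\beta=t/(\kappa L)$, and let $F$ be any polynomial in the definition of $\Lambda$. If $k_d(F)\le t-2$, then $N^t|F|_d/\nu_{k_d(F)}\ge N^{3/2}$. Otherwise Lemma \ref{lm:boyd} gives $\lambda(F)\ge N^{-1/2}\exp((t-2)/\kappa)$. So, for all $t$,
\begin{equation}\label{eq:Llow}
\Lambda\gg\min\{N^{3/2},N^{\beta-1/2}\}.
\end{equation}

Now suppose that $t\to\infty$, $t\le(1-\ep)\mu$ and $\beta\le1-\ep$. Put
$$k=\lceil(1+L^{-1/2})t\rceil=(1+o(1))t,\qquad\tau=\max\Big\{\frac k{\kappa L},\frac14\Big\},$$
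and let $F_*$ be given by Lemma \ref{lm:forced}. Since $k\le(1-\ep/2)\mu$, it divides $J$ modulo $2$. By \eqref{eq:nu} and the bound $\log k\ll\log L$,
\begin{equation}\label{eq:Fstar}
\frac{N^t|F_*|_d}{\nu_k}\le N^{t-1/2}\Big(\frac{Ck}N\Big)^k\le N^{-1/2}.
\end{equation}
Therefore
\begin{equation}\label{eq:Lup}
\Lambda\le\lambda(F_*)\le N^{\max\{\beta,1/4\}-1/2+o(1)}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:deep}}
Parts (ii) and (iii) follow from \eqref{eq:Llow}, \eqref{eq:Lup} and Theorem \ref{thm:main}.

For the lower bound in (i), apply Lemma \ref{lm:plant} to $F_*$, with $B=L^{-5}$ and $\rho=N^{-ht}/2$. Condition \eqref{eq:room} holds by \eqref{eq:Fstar}. We obtain a class $U$ modulo $E=F_*\Phi_d^{q+1}$ with $\|U\|_E\le1$. Since $\|f\|_Q\le\sqrt N$ and $t\to\infty$, every $f$ in this class has $\Delta(f)\le N^{-1-ht}$. By \eqref{eq:EF} and \eqref{eq:Lup}, Lemma \ref{lm:llt} applies to $E$. Using \eqref{eq:Pi} and the bounds of Lemma \ref{lm:forced}, we get
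$$P_N(t)\gg\Pi(E)=N^{-(1+o(1))Dt^2/2}.$$

For the upper bound, put $j=\lceil t-1\rceil$. By \eqref{eq:good}, we have $P_N(t)\le\P(\Phi_d^j\mid f)+\exp(-L^{10})$. The last term is negligible because $t\le L^2$. Let $F$ be given by Lemma \ref{lm:forced}, with $j$ in place of $k$ and with $\tau=\frac14$. If $\Phi_d^j\mid f$, then the class of $f$ modulo $F$ is determined by the sums
$$\sum_{i\equiv a\ (\mathrm{mod}\ e)}\xi_i\,i^l,\qquad e\ne d,\quad0\le a<e,\quad0\le l<k_e(F).$$
So there are at most $\prod_{e\ne d}(3N^{k_e(F)})^{ek_e(F)}=N^{o(j^2)}$ possible classes. By Lemma \ref{lm:llt}, each has probability at most $2\Pi(F)=N^{-(1+o(1))Dj^2/2}$. This proves (i).

\subsection{Proof of Theorem \ref{thm:hole}}
Note that $R_N\le N^{-1-ht}$ if and only if $P_N(t)>0$. Fix a small $\ep>0$, and let $t_*=\min\{\mu+1,\kappa L\}$. For $t=(1+\ep)t_*$, one of \eqref{eq:Lmu} and \eqref{eq:Llow} gives $\Lambda\gg N^{1/2+\ep}$. So $P_N(t)=0$.

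In the other direction, we may pass to a subsequence on which $\mu$ is constant or tends to infinity. If $\mu$ is constant, then $t_*=\mu+1$ for large $N$, and $P_N(t_*-\ep)>0$ by Theorem \ref{thm:stair}(ii). If $\mu\to\infty$, then \eqref{eq:Lup} applies to $t=(1-2\ep)t_*$, and Theorem \ref{thm:main} gives $P_N(t)>0$. This proves \eqref{eq:hole1}.

By \eqref{eq:hole1} and the bound $\kappa\le(1+o(1))L/\log L$, the left side of \eqref{eq:hole2} is at least the right side. For the converse, let $y=\lfloor(1-\ep)\log n\rfloor$, and choose the integer $v$ so that
$$N=2^v\,d\,\operatorname{lcm}(1,\dots,y)\in(n/2,n].$$
By the prime number theorem, $2^v=n^{\ep+o(1)}$. Hence $\mu\ge n^{\ep/2}$. For an odd prime $p$, let $p^b$ be the least power of $p$ that exceeds $y$. The term of $p$ in the definition of $\kappa$ is at least $\phi(p^b)/\log p$. This is at least $(y-1)/\log y$ if $b=1$, and at least $\frac43\,y/\log y$ if $b\ge2$. Thus
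$$t_*\ge(1-\ep-o(1))\frac{(\log n)^2}{\log\log n}.$$
Applying \eqref{eq:hole1} and letting $\ep\to0$ proves \eqref{eq:hole2}.

\begin{thebibliography}{99}

\bibitem{Ap} T. M. Apostol, \emph{Resultants of cyclotomic polynomials}, Proc. Amer. Math. Soc. 24 (1970), 457--462.

\bibitem{Ba} L. Babai, \emph{On Lov\'asz' lattice reduction and the nearest lattice point problem}, Combinatorica 6 (1986), 1--13.

\bibitem{BCD} J. C. Baez, J. D. Christensen and S. Derbyshire, \emph{The beauty of roots}, Notices Amer. Math. Soc. 70 (2023), 1495--1497.

\bibitem{BP} P. Borwein and C. Pinner, \emph{Polynomials with $\{0,+1,-1\}$ coefficients and a root close to a given point}, Canad. J. Math. 49 (1997), 887--915.

\bibitem{Boyd} D. W. Boyd, \emph{On a problem of Byrnes concerning polynomials with restricted coefficients}, Math. Comp. 66 (1997), 1697--1703.

\bibitem{BV} E. Breuillard and P. P. Varj\'u, \emph{Cut-off phenomenon for the $ax+b$ Markov chain over a finite field}, arXiv:1909.09053.

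\bibitem{BGPW} J. Buhler, S. Golan, R. Pratt and S. Wagon, \emph{Littlewood polynomials, spectral-null codes, and equipowerful partitions}, arXiv:1912.03491.

\bibitem{CN} N. A. Cook and H. H. Nguyen, \emph{Universality of the minimum modulus for random trigonometric polynomials}, Discrete Analysis (2021), arXiv:2101.07203.

\bibitem{DH} R. Drogin and F. Hern\'andez, \emph{Local limit theorems for random isometries of the plane}, arXiv:2601.16295.

\bibitem{FL} G. Freiman and S. Litsyn, \emph{Asymptotically exact bounds on the size of high-order spectral-null codes}, IEEE Trans. Inform. Theory 45 (1999), 1798--1807.

\bibitem{Ko} S. V. Konyagin, \emph{Estimates for Gaussian sums and Waring's problem modulo a prime}, Trudy Mat. Inst. Steklov. 198 (1992), 111--124.

\bibitem{KLP} G. Kuperberg, S. Lovett and R. Peled, \emph{Probabilistic existence of regular combinatorial structures}, Geom. Funct. Anal. 27 (2017), 919--972.

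\bibitem{Mi} M. Michelen, \emph{Real roots near the unit circle of random polynomials}, Trans. Amer. Math. Soc. 374 (2021), 4359--4374.

\bibitem{MY} M. Michelen and O. Yakir, \emph{Dragon curves in Littlewood roots}, arXiv:2606.25440.

\bibitem{NN} H. H. Nguyen and O. Nguyen, \emph{Hole radii for the Kac polynomials and derivatives}, arXiv:2308.11515.

\bibitem{PSZ} R. Peled, A. Sen and O. Zeitouni, \emph{Double roots of random Littlewood polynomials}, Israel J. Math. 213 (2016), 55--77.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc. Colloq. Publ. 23, 1975.

\end{thebibliography}

\end{document}
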